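# On the Almost Sure Limits of Replicator Dynamics in Standard Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replicator flow is a basic local method for maximizing a quadratic form over the standard simplex. For symmetric matrices without vanishing principal minors, we determine exactly which points it reaches with positive probability. Contrary to a published assertion, these need not be local solutions. They are the Karush-Kuhn-Tucker points carrying a *convex ladder*, a finite chain of solutions to linear complementarity problems. The same criterion holds for multiplicative gradient flows of smooth functions on the orthant, at points where certain principal minors of the Hessian are nonzero. Strict complementarity is not required, and the ladder also gives decay rates, in a scale of iterated logarithms. Within the above class of matrices, deciding whether the flow misses all local solutions with positive probability is NP-complete. Finally, we show that the regularized matrix of the maximum weight clique problem can be singular for integer weights, which answers a question of Bomze.

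**Key words:** Basin of attraction, Degeneracy, Maximum clique, Quadratic programming, Replicator dynamics

## 1. Introduction

Let $A$ be a symmetric $n\times n$ matrix, $e$ the vector of ones, and $\Delta=\{x\ge 0: e'x=1\}$, where a prime denotes transposition. The standard quadratic optimization problem (QP) is

$$x'Ax\to\max!\quad\text{subject to } x\in\Delta. \tag{1.1}$$

The evolutionary approach to (1.1) in [3] rests on the replicator flow

$$\dot x_i=x_i[(Ax)_i-x'Ax]. \tag{1.2}$$

Every interior trajectory converges [13], and its limit is a Karush-Kuhn-Tucker (KKT) point. We ask which KKT points can be reached from a random start. A point is called *attractive* if the starting points converging to it form a set of positive measure. The flow *jams* if it converges with positive probability to points which are not local solutions.

According to [3, Theorem 3], jamming is impossible when all principal minors of $A$ are nonzero. However, consider

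$$A=\begin{bmatrix}3&3&3\\3&2&1\\3&1&4\end{bmatrix}, \tag{1.3}$$

whose principal minors are $3,2,4,-3,3,7,-15$. At interior points with $3x_3<x_2$ we have $(Ax)_3<(Ax)_2\le (Ax)_1-x_2$. So this region is invariant, $x_1$ increases, and $x_2/x_1\to0$. Hence a quarter of the simplex converges to the first vertex. This vertex is not a local solution, since $x'Ax=3+x_3^2$ when $x_2=0$.

What fails here is strict complementarity. The usual theorems on avoiding saddle points [11, 16] need an unstable eigenvalue of the linearization. They therefore detect curvature only on the support of the limit; compare the discussion of squared variables in [6]. Planar phase portraits are classified in [2], the role of degeneracy is surveyed in [4], and generic strict complementarity for clique problems is proved in [14]. We know of no earlier necessary and sufficient criterion for attractivity of degenerate KKT points in arbitrary dimension.

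We give such a criterion under the hypothesis of [3, Theorem 3]. The decisive object is the set $T$ of indices with $\int_0^\infty x_i\,dt=\infty$, which may be larger than the support of the limit. Almost surely, the objective is strictly concave on the face spanned by $T$, and the sets $T$ that occur can be listed by linear algebra. The result concerns continuous time and, under a local condition on minors, extends to nonquadratic objectives on the orthant.

Section 2 defines ladders, and Section 3 shows that they describe convergent trajectories. Section 4 contains the main result. Section 5 shows that, when no principal minor vanishes, recognizing attractive points is NP-complete. For comparison, recognizing local solutions of QPs is coNP-complete [15], finding one over a polytope is NP-hard [1], and finding a KKT point of (1.1) is CLS-complete [8]. Section 6 treats the weighted clique formulation of [3].

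## 2. From Karush-Kuhn-Tucker points to ladders

Let $F:\mathbb R^n\to\mathbb R$ be twice differentiable with locally Lipschitz Hessian. To minimize $F$ over $p\ge0$, consider

$$\dot p_i=-p_i\,\partial_iF(p),\qquad p(0)>0. \tag{2.4}$$

This is the ordinary gradient flow in the variables $2\sqrt{p_i}$. It includes (1.2), as explained in Section 4.

Fix a KKT point $\bar p$, and put $H=\nabla^2F(\bar p)$ and

$$S_0=\{i:\bar p_i>0\},\qquad R_0=\{i:\partial_iF(\bar p)>0\}.$$

The remaining indices are called *degenerate* and form the set $D_1$. Index sets as subscripts denote subvectors and submatrices, with $H_J=H_{JJ}$. We call $\bar p$ *nonsingular* if

$$\det H_J\ne0\quad\text{whenever } S_0\subseteq J\subseteq S_0\cup D_1, \tag{2.5}$$

the empty determinant being $1$.

A *ladder* at a nonsingular point is built as follows. Suppose that $k\ge1$ and $D_k\ne\emptyset$. Put $U_k=S_0\cup\dots\cup S_{k-1}$, and let $B_k$ be the Schur complement of $H_{U_k}$ in $H_{U_k\cup D_k}$. Choose a vector $q^k\in\mathbb R^{D_k}$, the $k$-th *rung*, with

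$$q^k\ge0,\qquad B_kq^k\ge e,\qquad (q^k)'(B_kq^k-e)=0. \tag{2.6}$$

Then define

$$S_k=\{i:q_i^k>0\},\quad R_k=\{i:(B_kq^k)_i>1\},\quad D_{k+1}=D_k\setminus(S_k\cup R_k).$$

The ladder is complete when $D_{m+1}=\emptyset$, where $m=0$ is allowed. Its *support* is $T=S_0\cup\dots\cup S_m$, and $R$ denotes the complement of $T$. The ladder is *convex* if $H_T$ is positive definite.

By (2.5), no principal minor of $B_k$ vanishes. The sets $S_1,\dots,S_m$ are nonempty and determine the ladder. So there are finitely many ladders, and possibly none.

For large $t$ introduce the clocks $\tau_0=t$ and $\tau_{k+1}=\log\tau_k$. They satisfy

$$\dot\tau_k=\frac1{\tau_0\cdots\tau_{k-1}}=\exp(-\tau_1-\dots-\tau_k). \tag{2.7}$$

A trajectory *follows* a ladder if $p(t)\to\bar p$ and

$$\frac{p_i(t)}{\dot\tau_k(t)}\to q_i^k\quad(i\in S_k,\ 1\le k\le m),\qquad \int_0^\infty p_j\,dt<\infty\quad(j\in R). \tag{2.8}$$

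In that case $T=\{i:\int_0^\infty p_i\,dt=\infty\}$. A trajectory follows at most one ladder.

Below, logarithms of vectors are taken coordinatewise, and $c,K$ are positive constants whose values may change.

## 3. The approach to a degenerate point

Each rung will come from the following result. As in the study of analytic gradient flows [10], we treat direction and size separately.

**PROPOSITION 1** *Let $B$ be symmetric with no vanishing principal minor. Let $u(s)>0$ be continuously differentiable for all large $s$, with*

$$\frac{d}{ds}\log u=e-Bu+o(|u|)\qquad(s\to\infty).$$

*Then $u(s)$ converges to some $q\ge0$ with $Bq\ge e$ and $q'(Bq-e)=0$.*

*Proof.* Put $r=e'u$, $y=u/r$ and $\varphi=y'By$. Then

$$\frac{d}{ds}\frac1r=-\frac1r+\varphi+o(1). \tag{3.9}$$

Hence $1/r$ is bounded, and the new time $\sigma=\int r\,ds$ tends to infinity. In this time,

$$\frac{dy_i}{d\sigma}=y_i[\varphi-(By)_i+o(1)],\qquad \frac{d\varphi}{d\sigma}=-2W(y)+o(1),$$

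where $W(y)=\sum_i y_i[(By)_i-\varphi]^2$.

A zero of $W$ in the simplex with support $J$ satisfies $B_Jy_J=\varphi e$. So there is at most one zero for each $J$, and $\varphi\neq0$ there. Any level not attained at these zeros is eventually crossed by $\varphi$ only downwards. Such levels are dense, so $\varphi$ converges.

Since $y$ is Lipschitz in $\sigma$, we get $W(y)\to0$. Otherwise $\varphi$ would drop by a fixed amount infinitely often. The limit set of $y$ is thus connected and finite. So $y\to\bar y$, and $\lambda=\bar y'B\bar y\ne0$.

By (3.9), $1/r\to\lambda$, which forces $\lambda>0$ and $u\to q=\bar y/\lambda$. Finally, $s^{-1}\log u_i\to1-(Bq)_i$. This limit is nonpositive because $u$ is bounded, and it is zero if $q_i>0$. □

**THEOREM 2** *Every trajectory of (2.4) converging to a nonsingular KKT point $\bar p$ follows a ladder, and $|p(t)-\bar p|=O(1/t)$.*

*Proof.* Write $S=S_0$, $D=D_1$ and $P=\operatorname{diag}(\bar p_S)$. The matrix $H_SP$ is diagonalizable with real nonzero eigenvalues. If $D=\emptyset$, the equilibrium is therefore hyperbolic, convergence is exponential, and we are done. Assume $D\neq\emptyset$.

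*The first rung.* Put $g=\nabla F(p)$ and $r=\sum_{i\in D}p_i$. Since $g_D\to0$, we have $\dot r/r\to0$. The coordinates in $R_0$ decay exponentially, so they are $o(r^2)$. Invertibility of $H_S$ gives $|p-\bar p|=O(|g_S|+r)$. Differentiating $g_S$ along (2.4), we obtain

$$\dot g_S=-(H_SP+o(1))g_S+O(r^2).$$

Thus $\omega=g_S/r^2$ satisfies $\dot\omega=-(H_SP+o(1))\omega+O(1)$ and $|\omega|\le \exp(o(t))$.

We claim that $\omega$ is bounded. In an eigenbasis, let $\omega_+$ and $\omega_-$ be its unstable and stable parts, and put $Q=|\omega_+|^2-|\omega_-|^2$. For large $t$ we have $\dot Q\ge c|\omega|^2-K\ge cQ-K$. Hence $Q$ is bounded above, since it would otherwise grow exponentially. It follows that $\frac{d}{dt}|\omega_-|^2\le-c|\omega_-|^2+K$, and the claim is proved.

So $g_S=O(r^2)$ and $|p-\bar p|=O(r)$. Eliminating $(p-\bar p)_S$ from the Taylor expansions of $g_S$ and $g_D$ yields

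$$\frac d{dt}\log p_D=-B_1p_D+O(r^2). \tag{3.10}$$

Proposition 1 applies to $u=tp_D$ and $s=\log t$. In particular $r=O(1/t)$, which proves the asserted rate and makes the error in (3.10) integrable.

*The induction.* Put $X=\int_0^tp\,dt$. We prove successively that, with $s=\tau_k$ and $u=p_{D_k}/\dot\tau_k$,

$$\log u=se-B_kX_{D_k}+h,\qquad\text{where } h \text{ has a finite limit}. \tag{3.11}$$

For $k=1$ this follows by integrating (3.10).

Assume (3.11), and define $\tilde u$ by $\log\tilde u=\log u-h+h(\infty)$. Then $\tilde u_i/u_i\to1$. Since $dX_{D_k}/ds=u$, Proposition 1 applies to $\tilde u$. Hence $u$ converges to a rung $q^k$. For $j\in R_k$, (3.11) shows that $u_j$ decays exponentially in $s$, so $X_j$ converges.

Suppose that $D_{k+1}\neq\emptyset$, and abbreviate $B=B_k$, $J=S_k$, $L=D_{k+1}$. As $\log u_J$ and $X_{R_k}$ converge, the rows $J$ of (3.11) give

$$X_J=s\,q^k_J-B_J^{-1}B_{JL}X_L+\text{(convergent terms)}.$$

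Insert this into the rows $L$ and use $B_{LJ}q^k_J=e$. By the quotient rule for Schur complements,

$$\log u_L=-B_{k+1}X_L+\text{(convergent terms)}.$$

Since $p_L/\dot\tau_{k+1}=su_L$ and $\log s=\tau_{k+1}$, this is (3.11) for $k+1$. The sets $D_k$ decrease strictly, so the process ends, and (2.8) holds. □

Ladders of every length occur. Take $F(p)=\frac12p'Hp-e'p$ with $h_{ij}=\min(i,j)$. This function is strictly convex with minimizer $(1,0,\dots,0)'$, and each $B_k$ has the same form as $H$. Every positive trajectory therefore satisfies

$$p_2\sim\frac1t,\qquad p_3\sim\frac1{t\log t},\qquad p_4\sim\frac1{t\log t\,\log\log t},\quad\dots$$

## 4. Convex ladders and attractive points

An instability on a late rung develops only on the time scale of an iterated logarithm, so linearization at $\bar p$ cannot reveal it. We use an indefinite quadratic form in the *time integral* of the difference of two trajectories, which treats all scales together. The general device of increasing quadratic forms is classical in hyperbolic dynamics [12].

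**THEOREM 3** *Let $\bar p$ be a nonsingular KKT point. Fix a ladder at $\bar p$, and let $E$ be the set of positive starting points whose trajectories under (2.4) follow it.*

*(a) If the ladder is not convex, then $E$ has Lebesgue measure zero.*

*(b) If the ladder is convex, then $E$ has nonempty interior.*

*Consequently, $\bar p$ is attractive if and only if it carries a convex ladder.*

*Proof.* (a) Suppose that the Borel set $E$ has positive measure. Fix a small $\eta>0$. By Theorem 2 and (2.8), every trajectory from $E$ satisfies, for all sufficiently large $N$,

$$|p(t)-\bar p|\le t^{-7/8},\quad p_i(t)\ge t^{-3/2}\ \ (i\in T)\quad\text{for } t\ge N,\qquad \int_N^\infty\sum_{j\in R}p_j\,dt\le\eta. \tag{4.12}$$

Choose $N$ with $N^{-1/8}\le\eta$ such that (4.12) holds on a subset of $E$ of positive measure. The corresponding vectors $\log p(N)$ also form a set of positive measure, because the time-$N$ map is a diffeomorphism onto its image. The constants $K$ below do not depend on $\eta$ or $N$.

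Since $H_T$ is nonsingular and not positive definite, some $v$ supported in $T$ has $v'Hv<0$. By Fubini's theorem, after multiplying $v$ by a nonzero scalar, two of the selected trajectories satisfy $\log p(N)-\log\tilde p(N)=-Hv$. For $t\geq N$ put

$$\delta=\log p-\log\tilde p,\qquad y=p-\tilde p,\qquad Y=v+\int_N^ty .$$

Equation (2.4) and the Lipschitz property of the Hessian give

$$\delta=-HY-\zeta,\qquad \zeta(N)=0,\qquad |\dot\zeta|\le Kt^{-7/8}|y|. \tag{4.13}$$

By the mean value theorem,

$$\min(p_i,\tilde p_i)\,\delta_i^2\le\delta_iy_i,\qquad y_i^2\le\max(p_i,\tilde p_i)\,\delta_iy_i .$$

In particular $I(t)=\int_N^t\delta'y$ is nondecreasing, and

$$|y|^2\le K\,\delta'y,\qquad |\delta_T|^2\le t^{3/2}\,\delta'y. \tag{4.14}$$

The Cauchy-Schwarz inequality, together with $v_R=0$ and (4.12), gives

$$|Y_R|^2\le2\eta I,\qquad \Big(\int_N^t|\dot\zeta|\Big)^2\le KN^{-3/4}I\le K\eta I. \tag{4.15}$$

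Solving the rows $T$ of (4.13) for $Y_T$, we obtain

$$|Y|\le K\big(|\delta_T|+\sqrt{\eta I}\big). \tag{4.16}$$

Now consider $V=-Y'HY-2\zeta'Y$. By (4.13),

$$\dot V=2\delta'y-2\dot\zeta'Y.$$

Estimates (4.13)–(4.16) show that

$$\int_N^t|\dot\zeta|\,|Y|\le KN^{-1/8}I+K\eta I\le K\eta I .$$

They also bound $V$ from above, so that

$$-v'Hv+(2-K\eta)I\ \le\ V\ \le\ K|\delta_T|^2+K\eta I .$$

If $\eta$ was chosen small enough, then $K|\delta_T(t)|^2\ge-v'Hv>0$ for all $t\ge N$. But both trajectories follow the same ladder, so $\delta_T\to0$ by (2.8). This contradiction proves (a).

(b) *A reference trajectory.* Let $\tilde p$ vanish outside $T$, be positive on $T$, and solve

$$\frac d{dt}\log\tilde p_T=-H_T(\tilde p-\bar p)_T .$$

The function $\sum_{i\in T}(\tilde p_i-\bar p_i\log\tilde p_i)$ has derivative $-(\tilde p-\bar p)'H(\tilde p-\bar p)$, so $\tilde p\to\bar p$. Apply Theorem 2 to this quadratic model. Its Schur complements are positive definite, so each problem (2.6) has exactly one solution. The restriction of the given ladder to $T$ supplies these solutions. Hence $\tilde p$ follows that restriction, and $\tilde p-\bar p=O(1/t)$.

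For $1\le k\le m$, let $z^k$ be the vector supported in $U_k\cup S_k$ which equals $q^k$ on $S_k$ and satisfies $(Hz^k)_{U_k}=0$. Then $(Hz^k)_{D_k}=B_kq^k$. Put $Z=\int_0^t(\tilde p-\bar p)$. For $i\in S_k$, (2.7) and (2.8) give $(HZ)_i=\tau_1+\dots+\tau_k+O(1)$. Since $H_T$ is invertible,

$$Z=\sum_{k=1}^m\tau_kz^k+O(1).$$

For $j\in R$ define $\psi_j=\exp[-t\,\partial_jF(\bar p)-(HZ)_j]$. If $j\in R_0$, this decays exponentially. If $j\in R_k$ with $k\ge1$, then

$$\psi_j=\dot\tau_k\exp[-(a_j+o(1))\tau_k],\qquad a_j=(B_kq^k)_j-1>0 .$$

In both cases $\psi_j$ is integrable and $O(1/t)$.

*Nearby trajectories.* Fix a small $\kappa>0$ and then a large $N$; the constants $c,K$ depend on neither. Start (2.4) at time $N$ in the nonempty open set given by

$$|\log p_T-\log\tilde p_T|<\kappa,\qquad 0<p_j<\psi_j\quad(j\in R).$$

Write $\nabla F(p)=\nabla F(\bar p)+H(p-\bar p)+\nu$, and put

$$\delta=\log p_T-\log\tilde p_T,\qquad \Lambda(t)=\int_N^t(|p_R|+|\nu|).$$

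Consider the maximal time interval on which $\Lambda\le\kappa$ and $|p-\bar p|\le1$. There $|\nu|\le K|p-\bar p|^2$, and

$$\dot\delta=-H_T(p-\tilde p)_T-H_{TR}\,p_R-\nu_T. \tag{4.17}$$

Since $\delta'(p-\tilde p)_T\ge0$, the norm $(\delta'H_T^{-1}\delta)^{1/2}$ grows at rate at most $K\dot\Lambda$. Hence $|\delta|\le K\kappa$.

Integrating (4.17) gives $|\int_N^t(p-\tilde p)|\le K$. So $\log(p_j/\psi_j)$ changes by at most $K$, and $p_j\le K\psi_j$ for $j\in R$. All coordinates outside $S_0$ are therefore at most $K/t$, and $|p-\bar p|\le K(\kappa+1/N)<\frac12$.

Let $z=(p-\bar p)_{S_0}$. The function

$$\Phi=\sum_{i\in S_0}\big[p_i-\bar p_i-\bar p_i\log(p_i/\bar p_i)\big]$$

is comparable to $|z|^2$ and satisfies

$$\dot\Phi=-z'H_{S_0}z+O(|z|^3+|z|/t)\le-c|z|^2+K/t^2. \tag{4.18}$$

Thus $\int_N^t|z|^2\le K(\kappa^2+1/N)$, and

$$\Lambda\le K\Big(\kappa^2+\frac1N+\int_N^\infty\sum_{j\in R}\psi_j\Big)<\frac\kappa2 .$$

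Both bounds defining the interval have been strictly improved, so the interval is unbounded.

By (4.18), $p\to\bar p$, and by Theorem 2 the trajectory follows a ladder. As $\delta$ is bounded and $p_R$ is integrable, this ladder has the given sets $S_k$. Property (2.8) is unaffected by a shift of time, which proves (b).

The last assertion follows from Theorem 2, because there are finitely many ladders. □

We return to (1.1) and assume that no principal minor of $A$ vanishes. Put $C=\gamma ee'-A$. Each principal minor of $C$ is affine in $\gamma$ and nonzero at $\gamma=0$. Fix $\gamma$ so large that all of them are nonzero and all entries of $C$ are positive. Following [3, Section 4], take

$$F(p)=\tfrac12p'Cp-e'p. \tag{4.19}$$

The KKT points $\bar x$ of (1.1) correspond to the KKT points $\bar p=\bar x/(\bar x'C\bar x)$ of $F$, all of which are nonsingular. By ladders and degenerate indices at $\bar x$ we mean those at $\bar p$.

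**THEOREM 4** *Let $A$ be symmetric with no vanishing principal minor, and consider the flow (1.2).*

*(a) A point is attractive if and only if it is a KKT point carrying a convex ladder. It then attracts a nonempty open subset of $\Delta$.*

*(b) For almost every starting point the limit is attractive, and $x'Ax$ is strictly concave on the face spanned by $\{i:\int_0^\infty x_i\,dt=\infty\}$. The limit is the maximizer on that face.*

*(c) If each KKT point has at most one degenerate index, then almost every trajectory converges to a strict local solution.*

*Proof.* For (4.19), equation (2.4) is a Lotka-Volterra system (cf. [9]). Positivity of $C$ keeps $e'p$ between two positive constants along each trajectory. By Proposition 1, $p$ converges to a KKT point. The vector $x=p/(e'p)$ satisfies

$$\dot x_i=(e'p)\,x_i[(Ax)_i-x'Ax],$$

which is (1.2) up to a bi-Lipschitz change of time. Hence the limit and the set of non-integrable coordinates depend only on the ray through $p(0)$. A subset of $\Delta$ is null exactly when the cone over it is null, and the projection onto $\Delta$ is open.

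Theorem 3 now gives (a), and shows that almost every trajectory follows a convex ladder. For $d\neq0$ supported in its support $T$ with $e'd=0$, we have $d'Ad=-d'Cd<0$. A KKT point in a concave face maximizes the objective there, so (b) follows.

In case (c) every ladder has $T=S_0\cup D_1$. Its convexity then implies the second-order sufficient condition for a strict local solution. □

## 5. Jamming and maximal cliques

The difference between attractivity and local optimality has a simple combinatorial form. Let $G$ be a graph on $\{1,\dots,n\}$. Denote by $\omega(G)$ and $\mu(G)$ the largest and the smallest size of a maximal clique.

Let $M$ have diagonal entries $1$, entries $2$ for distinct non-adjacent nodes, and entries $0$ otherwise. This is twice the regularized clique matrix of [3]. By Proposition 6 and Theorem 7 of that paper, the minimum of $y'My$ over the simplex is $1/\omega(G)$. For an integer $k\ge1$ put $\beta=2/(2k+1)$ and

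$$A=\begin{bmatrix}4-\beta&(4-\beta)e'\\(4-\beta)e&4ee'-M\end{bmatrix}. \tag{5.20}$$

The additional coordinate has index $0$, and $e_0$ is the corresponding vertex.

**THEOREM 5** *The matrix (5.20) has positive entries and no vanishing principal minor. Moreover:*

*(a) $e_0$ is a local solution if and only if $\omega(G)\le k$.*

*(b) $e_0$ is attractive if and only if $\mu(G)\le k$.*

*(c) The flow jams if and only if $\mu(G)\le k<\omega(G)$.*

*For rational symmetric matrices promised to have no vanishing principal minor, it is NP-complete to decide whether a given rational point is attractive, and NP-complete to decide whether the flow jams.*

*Proof.* Put $B=M-\beta ee'$. Every $\det M_J$ is odd, and $\det(M_J-\lambda ee')=\det M_J-\lambda b_J$ for some integer $b_J$. By parity, this is nonzero for $\lambda=4$ and for $\lambda=\beta$. The Schur complement of $a_{00}$ in $A$ is $-B$, so no principal minor of $A$ vanishes.

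(a) For $x=(x_0,y)$ in the simplex, $x'Ax=4-\beta-y'By$. So $e_0$ is a local solution exactly when $B$ is copositive, that is, when $1/\omega(G)\ge\beta$.

(b) At $e_0$ all other indices are degenerate, and $B_1=B$. If a convex ladder has $S_1=S$, then $B_S$ and hence $M_S$ are positive definite. So $S$ is a clique. The first rung equals $1/(1-\beta|S|)$ on $S$, which requires $|S|\le k$. If $j\notin S$ has $d_j$ non-neighbours in $S$, then

$$(Bq^1)_j=\frac{2d_j-\beta|S|}{1-\beta|S|}.$$

This is negative for $d_j=0$ and exceeds $1$ otherwise. Thus $S$ is maximal. Conversely, the same formulas turn every maximal clique of size at most $k$ into a convex ladder with one rung. Now apply Theorem 4.

(c) Let $x\ne e_0$ be attractive, and let $S$ be the support of its part $y$. If $x_0>0$, stationarity gives $B_Sy_S=0$, which is impossible. So $x_0=0$. Strict concavity on the supporting face makes $S$ a clique, $x$ is its barycenter, and the KKT conditions make $S$ maximal. For nodes $j\notin S$ we have $(My)_j\ge2/|S|>1/|S|$, and also $\beta\ne1/|S|$. Hence $x$ has no degenerate index and is a strict local solution. Only $e_0$ can cause jamming, so (c) follows from (a) and (b).

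Deciding whether $\mu(G)\le k$ is the independent dominating set problem for the complement of $G$, which is NP-complete [7]. Adding a disjoint clique of size $k+1$ preserves the answer and ensures $\omega(G)>k$. This proves both hardness claims.

For membership in NP, note that $\gamma$ in (4.19) can be chosen of polynomial size. The sets $S_0,\dots,S_m$ then certify a convex ladder by rational linear algebra. Given such a ladder, the point fails to be a local solution exactly when $B_1$ is not copositive, and this failure has a short rational witness [15]. □

## 6. The weighted clique formulation

Given positive node weights $w_i$, the Comtet class of [3] consists of the symmetric matrices $C$ with $c_{ii}=1/(2w_i)$, with $c_{ij}=0$ on edges, and with $c_{ij}\ge c_{ii}+c_{jj}$ on non-edges. Let $C(w)$ be the member with equality throughout. In order to exclude jamming, Bomze [3, Section 5] asked whether $C(w)$ is nonsingular for all rational weights.

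It is not. Let $G$ have six nodes and the non-edges $12,23,34,45,36$, and take $w=(1,1,2,1,1,2)'$. Then

$$4C(w)=\begin{bmatrix}2&4&0&0&0&0\\4&2&3&0&0&0\\0&3&1&3&0&2\\0&0&3&2&4&0\\0&0&0&4&2&0\\0&0&2&0&0&1\end{bmatrix}$$

annihilates $(-2,1,2,1,-2,-4)'$.

Nevertheless, the replicator approach to this class (see also [5]) is safe from jamming. The reason is that a KKT point supported on a clique is never degenerate, so the standard argument of [11] suffices.

**PROPOSITION 6** *Let $C$ belong to the Comtet class and let $A=\gamma ee'-C$. Then almost every trajectory of (1.2) converges to a strict local solution.*

*Proof.* Interior trajectories converge to KKT points. If the support of such a point contains two non-adjacent nodes $i,j$, then $c_{ii}+c_{jj}-2c_{ij}<0$. The linearization of (1.2) therefore has a positive eigenvalue. By the center-stable manifold theorem [17], trajectories that remain near this point lie in a submanifold of positive codimension. Countably many such neighbourhoods cover all points of this kind, so together these points attract a null set.

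Any other limit is supported on a clique, and the KKT conditions force it to be the weighted barycenter of a maximal clique. Such points are strict local solutions by [3, Theorem 7]. □

Two cases are not settled here: the classification of attractive points when (2.5) fails, and the analogue of Theorem 4 for the discrete-time replicator iteration.
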